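\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Rounding errors in signed sums compound\\ at a rate set by the base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of a floating point sum is at most a constant times the sum of the absolute values of its exact partial sums. We determine the best constant for recursive summation, with rounding to nearest, unit roundoff $u$ and unbounded exponents, up to a factor $1+O(u\log(1/u))$, in every fixed base and uniformly in the number $n$ of additions. To this accuracy the constant is $u\,(nu+\sqrt{1+n^2u^2})$ when $nu\le 3/4$. In base two it then grows like $u\,2^{nu}$, and it finally levels off at $2$. The extremal examples consist of floating point numbers and involve no ties. We also find the asymptotically best constants for bounds in terms of the $p$-norm of the data, when $p>1$ and $1\ll n\ll 1/u$.
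\end{abstract}

\section{Introduction}

Since the work of Wilkinson \cite{Wilkinson}, the accuracy of a floating point sum has been explained by the size of its partial sums. Suppose that we add $x_0,\dots,x_n$ with unit roundoff $u$. Let $s_1,\dots,s_n$ be the results which the $n$ additions would have in exact arithmetic, and let $e$ be the error of the computed sum. Then
\begin{equation}\label{firstOrder}
|e|\le \bigl(u+O(u^2)\bigr)S,\qquad\text{where}\qquad S:=\sum_{k=1}^n|s_k|.
\end{equation}
Estimates of this kind guide the choice of the order of summation \cite{Higham,KaoWang}, and $S$ can be much smaller than $n\sum|x_k|$ when the terms cancel.

The $O(u^2)$ in Equation \eqref{firstOrder} depends on $n$, because old errors enlarge the computed sums and thereby cause new errors. For recursive summation, Mascarenhas \cite[Lemma 8]{Masc} proved the \emph{signed cumulative bound}
\begin{equation}\label{mascBound}
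|e|\le\frac{u}{1-(n-2)u}\,S\qquad\text{when}\qquad 20nu<1.
\end{equation}
For a summation tree of height $h$, Hallman and Ipsen \cite{HI} give
\begin{equation}\label{hiBound}
|e|\le u(1+u)^h\,S,
\end{equation}
with no restriction on $h$. Recursive summation has $h=n$. Example 5 in \cite{Masc} nearly attains the bound \eqref{mascBound}, but only in base two and for $2^nu\le1$, where $nu$ is tiny and the errors have had no time to compound. This leaves open how far the two bounds can be improved for long sums. In low precision such sums are ordinary: for bfloat16, $nu=1$ means $n=256$.

In this article we answer that question for rounding to nearest. We show that the functions $1/(1-t)$ and $\exp(t)$ of $t=nu$, which underlie Equations \eqref{mascBound} and \eqref{hiBound}, should be replaced by an explicit, piecewise algebraic function $\kappa$. In base $\beta$,
\begin{equation}\label{kappaIntro}
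\kappa(t)=t+\sqrt{1+t^2}\qquad\text{for}\qquad 0\le t\le\frac{\beta-1/\beta}{2},
\end{equation}
and for large $t$ the function $\kappa$ has order $\beta^{t/(\beta-1)}$. This is $2^t$ in binary and about $1.29^t$ in decimal. For recursive summation we prove that, for all $n$,
\begin{equation}\label{mainBound}
|e|\le B_nS,\qquad\text{where}\qquad
B_n:=\frac{u\,\kappa((n-1)u)}{1+\frac u2\,\kappa((n-1)u)}.
\end{equation}
Our main example shows that essentially nothing better is true. For every $n$ there are floating point numbers for which
\begin{equation}\label{mainLower}
|e|\ge\bigl(1-O(u\log(1/u))\bigr)B_nS,
\end{equation}
whatever the rule for ties, with an implied constant which depends only on $\beta$. For instance, the largest $n$ for which the inequality $|e|\le2uS$ always holds is $3/(4u)+O(\log(1/u))$. We also show that no other order of summation is asymptotically worse while $nu^2$ is small. On the other hand, if only the height of the tree is known, then the bound \eqref{hiBound} is asymptotically optimal as $u\to0$ with $hu$ fixed.

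A second gap in \cite{Masc} concerns the maximum norm. For $1\ll n\ll1/u$ and $\beta=2$, Example 2 of that article has an error of about $\frac13n^2u\max|x_k|$, whereas the bound \eqref{mascBound} allows the coefficient $\frac12$. We show that the true coefficient is $\frac38$, and we compute its analogue for every base and every $p$-norm with $p>1$.

The norm $p=1$ is not treated here, and is better understood. Jeannerod and Rump \cite{JR13} proved $|e|\le nu\sum|x_k|$ for floating point terms added in any order. Mascarenhas \cite{Masc} obtained the attained constant $nu/(1+nu)$ for recursive sums with $20nu\le1$, and Lange and Rump \cite{LR} extended it to all orders under a weaker restriction on $nu$. From \cite{Masc} we take the model with real terms and arbitrary ties, and the view of the worst case as an optimization problem. The unit in the first place comes from \cite{ROO}. The crude consequence $|e|\le2S$ of Equation \eqref{mainBound} also follows from a well known fact, used in \cite{JR13}: adding $x$ to a floating point number causes an error of at most $|x|$. Our upper bounds use a potential and a Lagrange multiplier, as is customary in optimal control. What we believe to be new is the function $\kappa$, the potentials which produce it, the constants for the $p$-norms, and the matching examples.

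Section \ref{secDef} fixes the terminology. Section \ref{secSharp} states and discusses the results, and all proofs are in Section \ref{secProofs}.

\section{Definitions}\label{secDef}

We work in the systems called perfect in \cite{Masc}, which have neither overflow nor underflow. Gradual underflow is discussed in Section \ref{secDot}.

\begin{definition}[Floating point system]
Given integers $\beta\ge2$ and $\mu\ge1$, the floating point numbers are the elements of
\[
\F:=\{r\beta^j:\ r,j\in\mathbb Z,\ |r|<\beta^{\mu+1}\}.
\]
The unit roundoff is $u:=\beta^{-\mu}/2$, and $\epsilon:=u/(1+u)$. A function $\fl:\mathbb R\to\F$ rounds to nearest if $|\fl(z)-z|=\operatorname{dist}(z,\F)$ for all $z$.
\end{definition}

\begin{definition}[Levels]
A level is an integer power of $\beta$. For $z\ne0$, the unit in the first place $\ufp(z)$ is the largest level which does not exceed $|z|$, and $\ufp(0):=0$.
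\end{definition}

If $a$ is a level, then $\F$ divides $[a,\beta a]$ into gaps of length $2ua$. This gives the two classical inequalities \cite{JR18,Masc}
\begin{equation}\label{basic}
|\fl(z)-z|\le u\ufp(z)\qquad\text{and}\qquad|\fl(z)-z|\le\epsilon|z|.
\end{equation}

\begin{definition}[Floating point sum]
A sum with $n\ge1$ additions is a binary tree with $n$ internal nodes, whose leaves hold real terms $x_0,\dots,x_n$. The exact value $s$ of a node is the sum of the terms in its subtree. The computed value $\hat s$ of a leaf is its term. The computed value of an internal node is obtained by adding the computed values of its two children and rounding to nearest. Each node may break ties in its own way.

The error of a node is $\hat s-s$, and the error $e$ of the sum is that of the root. We write $S$ for the sum of $|s|$ over the internal nodes. The height is the largest number of additions on a path from a leaf to the root. The sum is recursive if it has the form $(\cdots((x_0+x_1)+x_2)+\cdots)+x_n$.
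\end{definition}

The function $\kappa$ is easier to describe through its inverse. Informally, $T(K)/u$ is the number of additions needed to exceed the first order estimate $uS$ by the factor $K$.

\begin{definition}[Growth function]\label{defT}
For $K\ge1$, let $m:=\lfloor\log_\beta K\rfloor$, $\sigma_m:=\beta^{m+1}-\beta+1$ and
\[
T(K):=m(\beta-1)+\frac{K}{2\beta^m}-\frac{\sigma_m}{2K},
\qquad
E(K):=\frac{K}{2\beta^m}+\frac{\sigma_m}{2K}.
\]
The growth function $\kappa:[0,\infty)\to[1,\infty)$ is the inverse of $T$, and $B_n$ is given by Equation \eqref{mainBound}.
\end{definition}

\section{Sharp error bounds}\label{secSharp}

We begin with the properties of $\kappa$. We then present the cumulative bounds and the examples which limit them, followed by the bounds in terms of $p$-norms and a comment on underflow and dot products.

\subsection{Basics}

\begin{lemma}[The growth function]\label{lemGrowth}
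The function $T$ is a continuously differentiable increasing bijection from $[1,\infty)$ onto $[0,\infty)$, with
\begin{equation}\label{Erange}
1\le KT'(K)=E(K)\le\beta-\frac{\beta-1}{K}
\end{equation}
and
\begin{equation}\label{funcEq}
T(\beta K)=T(K)+\beta-1-\frac{(\beta-1)^2}{2\beta K}.
\end{equation}
Its inverse satisfies Equation \eqref{kappaIntro} and, for all $t\ge0$,
\begin{equation}\label{logDer}
\frac1\beta\le\frac{\kappa'(t)}{\kappa(t)}\le1
\qquad\text{and}\qquad
\beta^{-2}\le\frac{\kappa(t)}{\beta^{t/(\beta-1)}}\le\beta^2.
\end{equation}
\end{lemma}

In particular, $\kappa(t)\le\exp(t)$, and the closed form \eqref{kappaIntro} is valid for $t\le3/4$ in every base. The numbers $B_n$ increase to $2$ as $n\to\infty$.

\subsection{Cumulative bounds}

The next example is the main result of the article. Note that $\mu$ has order $\log(1/u)$.

\begin{example}[The worst signed sums]\label{exMain}
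For each base $\beta$ there is a constant $c$ with the following property. For all $\mu\ge1$ and $n\ge1$ there are $x_0,\dots,x_n\in\F$ whose recursive sum involves no ties, has $S>0$, and satisfies
\[
|e|\ge(1-c\mu u)\,B_n\,S.
\]
\end{example}

The example has three ingredients. First, a few large terms which cancel leave behind an error $H$, and add about $H/u$ to $S$. Second, terms of alternating signs keep the exact sum near zero. The computed sum is then almost all error, and each addition increases this error by almost $u\ufp(e)$. Third, when the error comes within $(\beta-1)H$ of the next level, one term lifts the computed sum to that level. It is held there while the error catches up, $\beta$ times faster than before. This costs something in $S$, but it is worth the cost, and it is the source of the square root in Equation \eqref{kappaIntro}.

No other recursive sum does significantly better, even with real terms and favorable ties.

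\begin{lemma}[Recursive cumulative bound]\label{lemRec}
Every recursive sum with $n$ additions satisfies $|e|\le B_nS$.
\end{lemma}

\begin{lemma}[Cumulative bound in any order]\label{lemAny}
Every sum with $n$ additions satisfies
\[
|e|\le\epsilon\,\kappa((n-1)\epsilon)\,S.
\]
\end{lemma}

Lemma \ref{lemAny} implies the bound \eqref{mascBound}, because $\kappa(t)\le1/(1-t)$ for $t<1$ and
\[
\frac{\epsilon}{1-(n-1)\epsilon}=\frac{u}{1-(n-2)u}.
\]
It also implies the bound \eqref{hiBound} for $h=n$, because $\exp(\epsilon)\le1+u$. Lemma \ref{lemRec} is the better one for very long recursive sums. For $\beta=2$, $u=2^{-8}$ and $n=1921$ it gives $|e|\le\frac23S$, while the constant in Equation \eqref{hiBound} is about $7$.

Together, these results locate the length at which a given safety factor in Equation \eqref{firstOrder} stops being enough, to within $O(\log(1/u))$ terms.

\begin{corollary}[Admissible lengths]\label{corLength}
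Fix $\beta$ and $K\ge1$. The inequality $|e|\le KuS$ holds for every sum with $n\le1+T(K)/u$. There is a constant $M$ such that, for all large $\mu$ and all $n\ge1+T(K)/u+M\mu$, it fails for a recursive sum of floating point numbers.
\end{corollary}

The claim about $|e|\le2uS$ in the introduction is the case $T(2)=3/4$. The next corollary shows that Example \ref{exMain} is nearly the worst among all orders, long after $B_n$ has come close to $2$.

\begin{corollary}[The worst order]\label{corOrder}
If $nu^2<1$, then every sum with $n$ additions satisfies
\[
|e|\le\frac{1+3u\log_2(1/u)}{1-nu^2}\,B_n\,S.
\]
\end{corollary}

We do not determine the best constant for arbitrary orders when $nu^2$ is not small.

In view of Equation \eqref{hiBound}, one may hope to replace $n$ by the height in Lemma \ref{lemAny}. This is impossible, because a wide tree can merge errors so as to keep its computed values just above the levels.

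\begin{example}[Height alone gives the exponential]\label{exHeight}
Fix $\beta$ and $t>0$, and for each $\mu$ fix a function $\fl$ which rounds to nearest. The supremum of $|e|/(uS)$ over the sums of floating point numbers with $S>0$ and height at most $t/u$, evaluated with $\fl$, tends to $\exp(t)$ as $\mu\to\infty$.
\end{example}

\subsection{Norm $p$ bounds}

For $1<p\le\infty$, let $q$ satisfy $1/p+1/q=1$, and define
\[
A_q:=\int_0^1(1-\ufp(y))^{1/q}\,dy=(\beta-1)\sum_{j=1}^\infty\beta^{-j}(1-\beta^{-j})^{1/q},
\qquad
C_p:=\frac{q}{(q+1)^{1+1/q}A_q}.
\]

\begin{lemma}[Norm $p$ bound]\label{lemNorm}
Every sum of $x=(x_0,\dots,x_n)$ satisfies
\[
|e|\le C_p\,(1+u)^n\,(n+2)^{1+1/q}\,u\,\|x\|_p.
\]
\end{lemma}

\begin{example}[The constant $C_p$ is optimal]\label{exNorm}
For each $\beta$ and $p$ there is a constant $c$ with the following property. For all $\mu$, $n$ and $\fl$ there is a nonzero $x\in\F^{n+1}$ whose recursive sum, evaluated with $\fl$, satisfies
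\[
|e|\ge\Bigl(1-\frac cn-cnu\Bigr)C_p\,n^{1+1/q}\,u\,\|x\|_p.
\]
\end{example}

Thus $C_p$ is the best constant when $n\to\infty$ and $nu\to0$. Since $A_1=\beta/(\beta+1)$, the coefficient of $n^2u\max|x_k|$ is
\[
C_\infty=\frac{\beta+1}{4\beta},
\]
which is $3/8$ in binary and $11/40$ in decimal. Equation \eqref{firstOrder} and H\"older's inequality give only $(q+1)^{-1/q}$ in place of $C_p$. For $p=\beta=2$ this is about $0.577$, and $C_2\approx0.476$.

\subsection{Underflow and dot products}\label{secDot}

\begin{corollary}[Subnormal numbers and fma]\label{corIEEE}
Lemmas \ref{lemRec}, \ref{lemAny} and \ref{lemNorm} remain valid in a system with subnormal numbers, if the terms belong to the system and no overflow occurs. In $\F$, the error of a dot product $\sum_{i=1}^nx_iy_i$ accumulated from zero by $n$ fused multiply adds satisfies
\[
|e|\le B_n\sum_{k=1}^n\Bigl|\sum_{i=1}^kx_iy_i\Bigr|.
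\]
\end{corollary}

Example \ref{exMain} involves no ties, so it can be multiplied by any level. It therefore applies as well to systems whose exponents are bounded only from below.

\section{Proofs}\label{secProofs}

We first introduce two potentials and three auxiliary lemmas. We then prove the lemmas and the corollaries, and finally verify the examples. We write $x^+:=\max\{x,0\}$.

\subsection{More definitions}

Suppose that the current error is $x\ge0$. An addition at level $a$ increases it by at most $ua$, and requires an exact partial sum of size at least $(a-x)^+$. If we also charge a fee $H$ for each addition, then the cheapest way to increase the error is described by the next definition.

\begin{definition}[Potentials]
For $H>0$ and $x\ge0$, let
\[
\varphi_H(x):=\inf_{a\text{ a level}}\frac{H+(a-x)^+}{a},\qquad
W_H(x):=\int_0^x\varphi_H(y)\,dy,\qquad
\Theta(x):=\frac{x+\operatorname{dist}(x,\F)}2.
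\]
\end{definition}

The function $\varphi_H$ is nonnegative and nonincreasing, and letting $a\to\infty$ shows that $\varphi_H\le1$. Hence $W_H$ is nondecreasing, concave and $1$-Lipschitz. Since $W_H(0)=0$, it is also subadditive. By a change of variables and by concavity, for every level $a$ and all $\eta\ge0$,
\begin{equation}\label{Wprops}
W_{aH}(ax)=aW_H(x)\qquad\text{and}\qquad
W_H(x+\eta a)-W_H(x)\le\eta\bigl(H+(a-x)^+\bigr).
\end{equation}
The function $\Theta$ has slope $1$ on the lower half of each gap of $\F$ and slope $0$ on the upper half. It is nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{ThetaRange}
x/2\le\Theta(x)\le(1+u)x/2.
\end{equation}

\begin{definition}[Schedule]\label{defSchedule}
Given $K\ge1$, let $H:=1/K$, $m:=\lfloor\log_\beta K\rfloor$ and $a_j:=\beta^{-j}$ for $0\le j\le m$. The schedule of $K$ consists of the intervals $[\ell_j,r_j]$ given by
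\[
\ell_m:=H,\qquad \ell_j:=r_{j+1}:=a_j-(\beta-1)H\quad(0\le j<m),\qquad r_0:=E(K).
\]
\end{definition}

In Example \ref{exMain}, the additions are made at level $a_j$ while the error crosses $[\ell_j,r_j]$.

\subsection{More lemmas}

\begin{lemma}[Length and cost of the schedule]\label{lemSchedule}
For $0\le j\le m$, the schedule of $K$ satisfies
\begin{equation}\label{schedRange}
0\le a_j-\ell_j\le(\beta-1)H\qquad\text{and}\qquad a_j\le r_j\le\beta a_j-(\beta-1)H.
\end{equation}
Moreover,
\begin{equation}\label{schedSums}
\sum_{j=0}^m\frac{r_j-\ell_j}{a_j}=T(K),\qquad
H+\sum_{j=0}^m\frac{(a_j-\ell_j)^2}{2a_j}=H\,E(K),
\end{equation}
and
\begin{equation}\label{Wlinear}
W_H(x)=H\bigl(T(K)+x\bigr)\qquad\text{for}\qquad1\le x\le\beta-(\beta-1)H.
\end{equation}
\end{lemma}

\begin{lemma}[Choice of the fee]\label{lemFee}
For all $x>0$ and $t\ge0$ there is $H>0$ such that
\[
W_H(x)-Ht\ge x/\kappa(t).
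\]
\end{lemma}

\begin{lemma}[One addition]\label{lemOne}
Consider an internal node with exact value $s$ and error $e$, and let $d$ be the sum of the errors of its children. At least one of the following holds:
\begin{itemize}
\item[(i)] $|e|\le|d|+\epsilon|s|$.
\item[(ii)] $d\ne0$, and there is a level $a$ such that
\[
|e|\le|d|+ua,\qquad|s|\ge(1+u)a-|d|,\qquad\Theta(|e|)-\Theta(|d|)\le\min\{|s|,ua\}.
\]
\end{itemize}
\end{lemma}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma \ref{lemGrowth}]
With $y:=K/\beta^m\in[1,\beta)$, Definition \ref{defT} reads
\[
T(K)=m(\beta-1)+\frac12\Bigl(y-\frac\beta y+\frac{\beta-1}K\Bigr),\qquad
E(K)=\frac12\Bigl(y+\frac\beta y-\frac{\beta-1}K\Bigr).
\]
Neither expression changes when $(m,y)=(j,\beta)$ is replaced by $(j+1,1)$. Thus $T$ and $E$ are continuous. Since $KT'(K)=E(K)$ between consecutive levels, $T$ is continuously differentiable.

From $K\ge y$ we get $E(K)\ge(y+1/y)/2\ge1$. From $y+\beta/y\le\beta+1$ and $K\ge1$ we get $E(K)+(\beta-1)/K\le\beta$. This proves Equation \eqref{Erange}. Since $T(1)=0$, it follows that $T$ is an increasing bijection onto $[0,\infty)$, and the identity $\kappa'/\kappa=1/E(\kappa)$ gives the first part of Equation \eqref{logDer}.

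Replacing $K$ by $\beta K$ increases $m$ by one and preserves $y$, which gives Equation \eqref{funcEq}. The expression for $T$ above also shows that $|T(K)-(\beta-1)\log_\beta K|\le2(\beta-1)$, which is the second part of Equation \eqref{logDer}. Finally, $T(K)=(K-1/K)/2$ for $K\le\beta$, and solving for $K$ gives Equation \eqref{kappaIntro}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRec}]
Fix $H>0$ and let $\Phi:=W_H/u+\Theta$. This function is nondecreasing, with Lipschitz constant $1/u+1=1/\epsilon$. We claim that, in the notation of Lemma \ref{lemOne}, every addition satisfies
\begin{equation}\label{stepRec}
\Phi(|e|)\le\Phi(|d|)+|s|+H,
\end{equation}
and that the term $H$ can be omitted when $d=0$. In case (i), which must hold when $d=0$, the Lipschitz bound gives this inequality without $H$. In case (ii) we have $(a-|d|)^+\le(|s|-ua)^+$, and Equation \eqref{Wprops} with $\eta=u$ yields
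\[
\Phi(|e|)-\Phi(|d|)\le H+(|s|-ua)^++\min\{|s|,ua\}=H+|s|.
\]

In a recursive sum the first addition has $d=0$, and for each later addition $d$ is the error of the previous one. Adding the inequalities \eqref{stepRec} and using $\Theta(x)\ge x/2$, we find that the final error satisfies
\begin{equation}\label{totalRec}
\frac{W_H(|e|)-H(n-1)u}{u}+\frac{|e|}2\le S
\end{equation}
for every $H>0$. If $e\ne0$, then Lemma \ref{lemFee} with $x=|e|$ and $t=(n-1)u$ provides $H$ for which the left hand side is at least $|e|/(u\kappa(t))+|e|/2=|e|/B_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemAny}]
Fix $H>0$ and let
\[
\Psi(x):=\frac{1+u}{\epsilon}\,W_H\Bigl(\frac x{1+u}\Bigr).
\]
This function is nondecreasing, subadditive and $(1/\epsilon)$-Lipschitz. In case (i) of Lemma \ref{lemOne} we have $\Psi(|e|)\le\Psi(|d|)+|s|$. In case (ii), Equation \eqref{Wprops} with $x=|d|/(1+u)$ and $\eta=\epsilon$ gives
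\[
\Psi(|e|)-\Psi(|d|)\le(1+u)H+\bigl((1+u)a-|d|\bigr)^+\le(1+u)H+|s|.
\]
If $e'$ and $e''$ are the errors of the children, then $\Psi(|d|)\le\Psi(|e'|)+\Psi(|e''|)$. The leaves have no error. At least one addition has two leaves as children, and so falls in case (i). Summing over the tree, we obtain $\Psi(|e|)\le S+(n-1)(1+u)H$ for the final error, that is,
\[
W_H\Bigl(\frac{|e|}{1+u}\Bigr)-H(n-1)\epsilon\le\frac{\epsilon S}{1+u}.
\]
If $e\neq0$, the result follows from Lemma \ref{lemFee} with $x=|e|/(1+u)$ and $t=(n-1)\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemNorm}]
Assume $x\ne0$. Let $y_1\ge\dots\ge y_{n+1}$ be the numbers $(1+u)^n|x_i|$ in decreasing order, and let $Y_k:=y_1+\dots+y_k$. At a node with $k$ terms, the number which is rounded has absolute value at most $Y_k$.

For $1\le k\le n+1$, at most $n+1-k$ nodes have more than $k$ terms. Indeed, a minimal such node has at least $k-1$ internal nodes strictly below it, and each of these has at most $k$ terms. Therefore the $i$th largest node has at most $n+2-i$ terms. Since $e$ is the sum of the $n$ individual rounding errors, Equation \eqref{basic} gives
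\[
|e|\le u\sum_{k=2}^{n+1}\ufp(Y_k).
\]
It remains to show that the last sum is at most $C_pL^{1+1/q}\|y\|_p$, where $L:=n+2$. This claim is invariant under multiplication of $y$ by a level, so we may assume that $\ufp(Y_{n+1})=1$.

Let $Y$ be the piecewise linear function on $[0,L]$ with $Y(0)=0$, $Y(k)=Y_k$ for $1\le k\le n+1$, and $Y(L)=Y_{n+1}$. Let $\Lambda:=\int_0^L(1-\ufp(Y(t)))\,dt$. Since $Y$ is nondecreasing, the sum is at most $L-\Lambda$. By a change of variables and H\"older's inequality,
\[
A_q=\int_0^L\bigl(1-\ufp(Y(t))\bigr)^{1/q}\,Y'(t)\,dt\le\Lambda^{1/q}\|y\|_p.
\]
Hence $L-\Lambda\le(L-\Lambda)\Lambda^{1/q}\|y\|_p/A_q$. The right hand side is largest for $\Lambda=L/(q+1)$, where it equals $C_pL^{1+1/q}\|y\|_p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSchedule}]
We have $H\le a_m<\beta H$. This gives the inequalities \eqref{schedRange}, except those for $r_0$, which are in Equation \eqref{Erange}. Summing geometric series,
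\begin{align*}
\sum_{j=0}^m\frac{a_j-\ell_j}{a_j}&=1-\beta^mH+(\beta^m-1)H=1-H,\\
\sum_{j=0}^m\frac{r_j-a_j}{a_j}&=E(K)-1+m(\beta-1)-(\beta^{m+1}-\beta)H.
\end{align*}
These add up to $m(\beta-1)+E(K)-\sigma_mH=T(K)$. Similarly,
\[
H+\sum_{j=0}^m\frac{(a_j-\ell_j)^2}{2a_j}
=\frac{\beta^{-m}}2+\frac{H^2}2\bigl(\beta^m+(\beta-1)(\beta^m-1)\bigr)
=\frac{\beta^{-m}+\sigma_mH^2}2=H\,E(K).
\]

We now compute $\varphi_H$. If $x\le H$, then $H+(a-x)^+\ge a$ for all $a$, so $\varphi_H(x)=1$. Let $x>H$ and $b:=\ufp(x)$. For $a\le b$ the quotient in the definition of $\varphi_H$ is $H/a$, which is smallest for $a=b$. For $a>b$ it is $1-(x-H)/a$, which is smallest for $a=\beta b$. Comparing the two, the infimum is attained at $b$ when $x\le\beta b-(\beta-1)H$, and at $\beta b$ when $x\ge\beta b-(\beta-1)H$.

Since $\ell_j\ge a_j/\beta$, Equation \eqref{schedRange} shows that the infimum is attained at $a_j$ for all $x$ with $\ell_j<x\le\beta a_j-(\beta-1)H$. Integrating, and using Equation \eqref{schedSums},
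\[
W_H(r_0)=H+\sum_{j=0}^m\Bigl(H\,\frac{r_j-\ell_j}{a_j}+\frac{(a_j-\ell_j)^2}{2a_j}\Bigr)=H\bigl(T(K)+r_0\bigr).
\]
Equation \eqref{Wlinear} follows, because the interval $[1,\beta-(\beta-1)H]$ contains $r_0$ and $\varphi_H=H$ on it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemFee}]
Let $G:=1/\kappa(t)$ and $b:=\beta-(\beta-1)G$. By the scaling in Equation \eqref{Wprops}, we may assume that $b/\beta\le x\le b$. If $x\ge1$, then Equation \eqref{Wlinear} gives $W_G(x)-Gt=Gx$, and we take $H=G$.

Otherwise $x=1-y$ with $0<y\le(1-1/\beta)G$, and we take $H:=G-y\in[G/\beta,G]$. By Equation \eqref{Wlinear},
\[
w(H):=W_H(1)=H\bigl(1+T(1/H)\bigr).
\]
The level $a=1$ shows that $\varphi_H(z)\le H+1-z$ for $z\le1$, so $W_H(x)\ge w(H)-Hy-y^2/2$. Therefore
\[
W_H(x)-Ht-Gx\ \ge\ \psi(H):=w(H)-Ht-G+\tfrac12(G-H)^2.
\]
The function $w$ is continuously differentiable on $(0,1]$. Between consecutive levels it is quadratic, with $w''=-\sigma_m\le-1$ for the corresponding $m$. Hence $\psi$ is concave. We have $\psi(G)=0$ because $T(1/G)=t$, and Equation \eqref{funcEq} gives
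\[
\psi(G/\beta)=\frac G\beta\Bigl(\beta-\frac{(\beta-1)^2G}{2\beta}\Bigr)-G+\frac{(\beta-1)^2G^2}{2\beta^2}=0.
\]
Thus $\psi\ge0$ on $[G/\beta,G]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemOne}]
The node rounds $z:=s+d$. If $\delta$ is the error of this rounding, then $e=d+\delta$. Case (i) is trivial when $|e|\le|d|$. Changing all signs if necessary, we may thus assume that $e>|d|$, and then $\delta>0$.

If $d\le0$, then $e-|d|=\delta-2|d|\le\epsilon(|s|+|d|)-2|d|\le\epsilon|s|$. If $d>0$ and $z\le0$, then $|s|\ge|z|$ and $e-d=\delta\le\epsilon|s|$. In both situations (i) holds.

Finally, let $d>0$ and $z>0$, and put $a:=\ufp(z)$. Since $z$ is rounded upward, the interval $[z,z+\delta]$ lies in the upper half of a gap in $[a,\beta a]$. Hence $\delta\le ua$ and $|s|\ge z-d\ge(1+u)a-d$. Moreover, $\Theta$ is constant on $[z,z+\delta]$. It follows that $\Theta(d+\delta)-\Theta(d)$ is at most the length of $[d,d+\delta]\setminus[z,z+\delta]$, which is $\min\{|s|,\delta\}$. So (ii) holds.
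\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary \ref{corLength}]
The first claim follows from Lemma \ref{lemAny}, since $\epsilon<u$ and $\kappa$ is increasing. For the second, take $c$ from Example \ref{exMain} and $M:=2\beta(c+K)$, and let $\mu$ be so large that $y:=M\mu u/\beta\le1$. If $(n-1)u\ge T(K)+M\mu u$, then $\kappa((n-1)u)\ge K(1+y)$ by Equation \eqref{logDer}. Therefore
\[
\frac{Ku}{B_n}\le\frac1{1+y}+\frac{Ku}2\le1-\frac y2+\frac{Ku}2<1-c\mu u,
\]
and the sum in Example \ref{exMain} has $|e|>KuS$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corOrder}]
Let $C$ be the smallest constant such that $|e|\le CS$ for all sums with at most $n$ additions. It is finite by Lemma \ref{lemAny}. Consider such a sum. For a node whose children have errors $e'$ and $e''$, the Lipschitz bound and Equation \eqref{ThetaRange} give
\[
\Theta(|e'+e''|)\le\Theta(|e'|)+\Theta(|e''|)+\Delta,\qquad
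\Delta:=\min\Bigl\{|e'|,\ |e''|,\ \frac u2\bigl(|e'|+|e''|\bigr)\Bigr\}.
\]
Since $W_H$ is subadditive, summing Equation \eqref{stepRec} over the tree gives Equation \eqref{totalRec} with $S+\sum\Delta$ in place of $S$. By Lemma \ref{lemFee},
\[
|e|\le B_n\Bigl(S+\sum\Delta\Bigr).
\]

At each internal node, call light the child with fewer terms, choosing either one in case of equality. If the light child has at most $1/u$ terms, then Lemma \ref{lemAny} and $\kappa(1)<3$ give $\Delta\le3uS'$, where $S'$ is the part of $S$ which comes from the subtree of this child. The number of terms at least doubles from one light subtree to the next one containing it. Each addition thus lies in at most $\log_2(1/u)$ of these subtrees, and the nodes of this kind contribute at most $3u\log_2(1/u)S$ to $\sum\Delta$.

At each of the other nodes both children have more than $1/u$ terms, and $\Delta\le uCS/2$. If there are $k\ge1$ such nodes, then the tree has $k+1$ disjoint subtrees with more than $1/u$ terms, so $k\le nu$. Since $B_n<2$, we conclude that
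\[
C\le B_n\bigl(1+3u\log_2(1/u)\bigr)+nu^2C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corIEEE}]
With subnormal numbers, a sum of two numbers of the system which falls below the normal range is exact \cite[Lemma 3]{Masc}. In the normal range, a nearest number of the system is also a nearest element of $\F$. The computation is therefore a floating point sum in $\F$. The dot product is the recursive sum of the real numbers $0,x_1y_1,\dots,x_ny_n$, and Lemma \ref{lemRec} applies to it.
\end{proof}

\subsection{Examples}

We build Examples \ref{exMain} and \ref{exHeight} by appending terms to a sum, and we denote by $\hat s$, $s$ and $e=\hat s-s$ its current computed value, exact value and error. Assume that $u\le1/8$. Let $\theta$ be the largest multiple of $2u=\beta^{-\mu}$ which is smaller than $1/2$, and let $v:=2\theta u$. Then
\[
\tfrac14\le\tfrac12-2u\le\theta<\tfrac12\qquad\text{and}\qquad(1-4u)u\le v<u.
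\]
For a level $a$, the gap $g:=2ua$ is also a level, so $\theta g$ and $(1-\theta)g$ belong to $\F$. We use three operations at level $a$.
\begin{itemize}
\item \emph{Seed.} If $\hat s=0$, append $(1-\theta)g$, $a$ and $-(a+g)$. The computed values are $(1-\theta)g$, $a+g$ and $0$.
\item \emph{Climb.} If $a\le\hat s<\beta a$, append $(1-\theta)g$. The computed value increases by $g$.
\item \emph{Stay.} If $a<\hat s\le\beta a$, append $-\theta g$. The computed value does not change.
\end{itemize}
Each operation uses only floating point terms, involves no tie, and increases $e$ by exactly $\theta g=va$. A \emph{run} at level $a$ starts from $\hat s=a$. Its first move is a climb. Afterwards it climbs when $s\le0$ and stays when $s>0$. These moves are allowed as long as $e<\beta a$, because $s\le0$ means $\hat s\le e$.

\begin{proof}[Verification of Example \ref{exMain}]
Implied constants depend only on $\beta$. By enlarging $c$ we may assume that $\mu$ is large. We first construct a sum for each $K\in[1,u^{-2}]$, following the schedule of $K$. We write $E:=E(K)$, and note that $m=O(\mu)$ and $T(K)=O(\mu)$.

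\medskip\noindent\emph{The initial error.}
The integer $N:=\lfloor H/(va_m)\rfloor$ is at most $1/v\le4\beta^\mu$. Its expansion in base $\beta$ expresses $Na_m$ as a sum of $O(\mu)$ levels, with repetitions. Start with $x_0=0$ and perform one seed for each of these levels. At the end, $\hat s=0$ and
\[
e=vNa_m\in(H-va_m,H].
\]
The error remains in $[0,H]$, so a seed at level $a$ adds at most $(1+4u)a+3H$ to $S$. In total, the seeds use $O(\mu)$ additions and contribute to $S$ at most
\begin{equation}\label{seedCost}
(1+4u)H/v+O(\mu H).
\end{equation}

\medskip\noindent\emph{The phases.}
We perform one phase for each $j=m,\dots,0$. Write $a=a_j$, $\ell=\ell_j$, $r=r_j$ and $g=2ua$. At the start of the phase, $e\in(\ell-va,\ell]$, and $\hat s$ is either $0$ or an element of $\F\cap[a/\beta,a]$. Thus $a-\hat s\in\F$. We append this number, which makes $\hat s=a$ and does not change $e$. We then make the longest run at level $a$ for which $e\le r$. The run is allowed, because $r<\beta a$. It has at most $(r-\ell)/(va)+1$ moves, and it ends with $e\in(r-va,r]$ and $\hat s\in[a,\beta a]$, as the next phase requires.

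Let us bound the contribution of the phase to $S$. Put $D:=a-\ell$, so that $0\le D\le(\beta-1)H$. The first addition gives $0\le s<D+\theta g$, and the first climb gives $(1-\theta)g\le s<D+g$. After that, $s$ decreases in steps of $\theta g=va$ until it belongs to
\[
I:=(-\theta g,(1-\theta)g].
\]
The values which the run produces before it enters $I$ add up to at most
\[
\frac{(D+g)^2}{2\theta g}+D+g=\frac{D^2}{2va}+O(H+g).
\]
If $s\in I$, then the next value $s'$ is also in $I$, and
\[
|s|+|s'|=
\begin{cases}
(1-\theta)g&\text{if }s\le0,\\
\theta g&\text{if }0<s\le\theta g,\\
2s-\theta g&\text{if }s>\theta g.
\end{cases}
\]
In all three cases $|s|+|s'|\le(2-3\theta)g=(1+O(u))va$. Grouping the values in $I$ into consecutive pairs, we see that the whole phase contributes at most
\begin{equation}\label{phaseCost}
\frac{(a-\ell)^2}{2va}+\bigl(1+O(u)\bigr)\frac{r-\ell}2+O(H+ua).
\end{equation}

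\medskip\noindent\emph{The totals.}
Add the estimates \eqref{seedCost} and \eqref{phaseCost}. Using Equation \eqref{schedSums}, $\sum_j(r_j-\ell_j)\le E$, $\sum_ja_j\le2$ and $E\ge1$, we obtain
\[
S\le\bigl(1+O(u)\bigr)\Bigl(\frac{HE}u+\frac E2\Bigr)+O(\mu H+u)
\le\bigl(1+O(\mu u)\bigr)E\Bigl(\frac1{uK}+\frac12\Bigr).
\]
The final error exceeds $E-u$. Hence $S>0$ by Lemma \ref{lemRec}, and
\begin{equation}\label{ratio}
\frac Se\le\bigl(1+O(\mu u)\bigr)\Bigl(\frac1{uK}+\frac12\Bigr).
\end{equation}
By Equation \eqref{schedSums}, the number of additions is at most $T(K)/v+O(\mu)$. Since $1/v=1/u+O(1)$ and $T(K)=O(\mu)$, it is at most $T(K)/u+M\mu$, for a constant $M$ which depends only on $\beta$.

\medskip\noindent\emph{The choice of $K$.}
If $n\ge M\mu$, take
\[
K:=\min\bigl\{u^{-2},\ \kappa((n-M\mu)u)\bigr\}.
\]
The construction uses at most $n$ additions, and leading zeros bring their number to $n$ without changing $e$ or $S$. If $K=u^{-2}$, then $1/(uK)+1/2=(1+2u)/2\le(1+2u)/B_n$. Otherwise $K\ge\exp(-M\mu u)\,\kappa((n-1)u)$ by Equation \eqref{logDer}, and $1/(uK)+1/2\le\exp(M\mu u)/B_n$. In both cases the claim follows from Equation \eqref{ratio}.

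If $n<M\mu$, take $n-1$ zeros followed by $2u(1-\theta)$ and $1$. Then $e=v$ and $S\le1+4u$, while $B_n\le u\exp(M\mu u)$. The claim holds again.
\end{proof}

\begin{proof}[Verification of Example \ref{exHeight}]
By Equation \eqref{hiBound} the supremum is at most $\exp(t)$. For the lower bound, fix an integer $k\ge2$, and let $\rho:=1-\beta^{-k}$ and $\tau:=1/\rho-1\le1/3$. We prove by induction on $i\ge0$ that, for large $\mu$ and every level $a$, there is a sum of floating point numbers with height at most $i\tau/u+O(1)$ such that
\begin{equation}\label{heightInd}
\hat s=a+O(ua),\qquad s=O(ua),\qquad S\le a\bigl(\rho^i/u+O(1)\bigr).
\end{equation}
Here the implied constants depend only on $\beta$, $k$ and $i$.

For $i=0$, start from zero, perform two seeds at level $a\beta^\mu=a/(2u)$, and append $a$. Then $\hat s=a$, $e=2\theta a=a+O(ua)$ and $S\le a/u+O(a)$.

Assume the claim for $i$, and take the sum which it provides for a level $b$. The number $b-\hat s$ is a multiple of the level $2ub/\beta$ and has size $O(ub)$, so it belongs to $\F$ for large $\mu$. Append it, and then make a run of $\lfloor\tau/u\rfloor$ moves at level $b$. The error grows to $b(1+\tau)+O(ub)<\beta b$, so the run is allowed. During the run, $|s|$ never exceeds its initial value by more than $2ub$. We obtain a sum with height at most $(i+1)\tau/u+O(1)$ and
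\[
\hat s=b/\rho+O(ub),\qquad s=O(ub),\qquad S\le b\bigl(\rho^i/u+O(1)\bigr).
\]
Take $\beta-1$ copies of this sum for each of the levels $b=a\beta^{-1},\dots,a\beta^{-k}$. These levels, counted with their repetitions, add up to $\rho a$. Joining all the copies takes $O(1)$ additions, each with exact value $O(ua)$ and rounding error $O(ua)$. The result satisfies Equation \eqref{heightInd} for $i+1$.

Now let $i:=\lceil t/\tau\rceil-1$, so that $i\tau<t$. For large $\mu$ the height is at most $t/u$, and Equation \eqref{heightInd} shows that the lower limit of the supremum is at least $(1+\tau)^i$. This number tends to $\exp(t)$ as $k\to\infty$.
\end{proof}

\begin{proof}[Verification of Example \ref{exNorm}]
Implied constants depend only on $\beta$ and $p$. By enlarging $c$ we may assume that $nu\le1/8$. Let $\lambda:=(q+1)A_q$. Let $Y$ be the continuous function which starts at $Y(0)=0$, has slope $\lambda(1-\ufp(Y))^{1/p}$ until it reaches $1$, and then remains equal to $1$. A change of variables gives
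\[
\Lambda:=\int_0^\infty\bigl(1-\ufp(Y(t))\bigr)\,dt=\frac{A_q}\lambda=\frac1{q+1}.
\]
The integrand is at least $1/2$ while $Y<1$, so $Y$ reaches $1$ no later than at time $2\Lambda\le1$. On $[0,1]$ we thus have $\int\ufp(Y)=1-\Lambda$ and $\|Y'\|_p=\lambda\Lambda^{1/p}$.

Write $Y_k:=Y(k/n)$, and let $\hat s_k$ be the computed sum after $k$ additions. Set $x_0=\hat s_0=0$. For $k=1,\dots,n$, let $f_k$ be the largest element of $\F$ which does not exceed $Y_k$, and let $h_k:=u\ufp(Y_k)$. Then $f_k+h_k$ is the midpoint of a gap, so
\[
\xi_k:=f_k+h_k-\hat s_{k-1}
\]
is not zero. Let $x_k$ be the smallest element of $\F$ which is larger than $\xi_k$. The number $z_k:=\hat s_{k-1}+x_k$ satisfies
\[
f_k+h_k<z_k\le f_k+h_k+2u|\xi_k|.
\]
Hence $\hat s_k=\fl(z_k)\ge f_k+2h_k$, and the error of this rounding is at least $h_k-2u|\xi_k|$.

By induction, $|\hat s_k-Y_k|\le7u$. Indeed, this bound for $k-1$ gives $|\xi_k|\le1+8u\le2$, then $|z_k-Y_k|\le5u$, and then the bound for $k$. It follows that $\xi_k$ and $x_k$ are both equal to $Y_k-Y_{k-1}+O(u)$, and that $\sum|\xi_k|=O(1)$. Since $Y$ is nondecreasing,
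\[
e\ge u\sum_{k=1}^n\ufp(Y_k)-O(u)\ge nu\bigl(1-\Lambda-O(1/n)\bigr).
\]
H\"older's inequality, applied to each increment of $Y$, gives
\[
\|x\|_p\le n^{-1/q}\|Y'\|_p+O(un^{1/p})=n^{-1/q}\bigl(\lambda\Lambda^{1/p}+O(nu)\bigr).
\]
The claim follows from these two estimates, because $(1-\Lambda)/(\lambda\Lambda^{1/p})=C_p$.
\end{proof}

\end{document}
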